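# Non-convex Ordinal Embedding in the True Dimension: A Sharp Threshold for Spurious Local Minima on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embeddings are usually computed by minimizing a non-convex loss over the coordinates of $n$ points in $\mathbb R^d$. The convergence theory for this approach promises only a stationary point. We determine when every local minimum is global, for the logistic triplet loss with no extra dimension and no regularizer. The objects are Gaussian, with a covariance of bounded condition number and trace of constant order. The dimension satisfies $\Omega(\log n)\le d\le n^{o(1)}$, and at least $n^{1+\gamma}$ random triplets are answered with logistic noise. In this model, with high probability, every second-order stationary point recovers the objects in mean square. Exact optimality has a sharp threshold $n_*$, given explicitly by the covariance spectrum. If $n$ is exponentially below $n_*$, the global minimizer is the only second-order stationary point, up to rigid motions. If $n$ is exponentially above $n_*$, spurious local minima exist. The condition $n\le3^d$ suffices for every admissible covariance, and the base 3 is optimal. Below the threshold, SVRG with a sufficiently stabilized Barzilai-Borwein step size converges to a global minimizer from almost every initial point.

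## Introduction

Ordinal embedding places $n$ objects in a Euclidean space using answers to questions of the form

*"Is object $i$ closer to object $j$ or to object $k$?"*

The problem goes back to Shepard (1962) and Kruskal (1964). Two standard formulations are GNMDS (Agarwal et al. 2007), which uses the hinge loss, and Stochastic Triplet Embedding (STE; van der Maaten and Weinberger 2012), which uses the logistic loss. Both are convex in the Gram matrix. Jain, Jamieson and Nowak (2016) proved statistical guarantees for the convex estimator under a bounded noise model. That estimator requires repeated decompositions of an $n\times n$ matrix.

Ma et al. (2018) instead optimize the $n\times d$ coordinates. Their algorithm, SVRG-SBB, combines variance reduction with a stabilized Barzilai-Borwein step size, and they bound its rate of convergence to stationarity. Stationarity alone does not imply a good embedding: placing all objects at one location is stationary. Experiments suggest that local optima are rarely harmful (Vankadara et al. 2019; see also Bower, Jain and Balzano 2018). This leaves the question of whether dropping convexity loses the solution.

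The closest landscape results concern the squared stress, which fits numerical squared distances. With all distances known exactly, it has no spurious local minimum in the true dimension $d$ when $n\le d+1$, but it can have one for larger $n$ (Song et al. 2025; Criscitiello et al. 2026). The positive results for large $n$ therefore add dimensions. Criscitiello et al. (2026) use $O(d+\log n)$ dimensions for well-conditioned Gaussian points. For arbitrary points, Criscitiello (2026) uses $2(d+1)$ dimensions, and Yan and Zhao (2026) use $d+1$. These three theorems assume complete, noiseless distances.

We keep the dimension equal to $d$ and observe an almost linear number of noisy bits. For well-conditioned Gaussian objects with logistic noise and $\Omega(\log n)\le d\le n^{o(1)}$, our contributions are as follows.

- Every second-order stationary point of the unregularized STE objective recovers the objects in mean square.
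- We locate the threshold for spurious local minima, on the exponential scale, for every admissible covariance. The worst case over covariances is $n=3^d$.
- Below the threshold, SVRG-SBB with a large enough stabilizer converges to a global minimizer from almost every initial point.

## Stochastic Ordinal Embedding

### A. Problem Description

For $X\in\mathbb R^{n\times d}$ with rows $x_i$, put
$$\Delta_{ijk}(X)=|x_i-x_j|^2-|x_i-x_k|^2 .$$
Let $\sigma(t)=1/(1+e^{-t})$. Fix constants $\kappa,R,\Lambda\ge1$ and $\gamma\in(0,1)$. We let $n\to\infty$ under the following assumptions.

- **(A1)** The rows of the true configuration $Z$ are independent $\mathcal N(0,\Sigma_0)$ vectors. The condition number of $\Sigma_0$ is at most $\kappa$, and $1/R\le\operatorname{tr}\Sigma_0\le R$.
- **(A2)** $\log n\le\Lambda d$ and $d=n^{o(1)}$.
- **(A3)** We observe $N\ge n^{1+\gamma}$ independent uniform triplets $p=(i,j,k)$ of distinct objects. Each has an independent label $y_p\in\{0,1\}$ with $\Pr(y_p=1)=\sigma(\Delta_p(Z))$.

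The noise model is that of Jain, Jamieson and Nowak (2016). Their simulations, and the noiseless simulation of Ma et al. (2018), use $\Sigma_0=I/(2d)$. "With high probability" means with probability tending to one.

### B. The Non-convex Objective

The STE objective is the negative log-likelihood
$$F(X)=\frac1N\sum_pf_p(X),\qquad f_p(X)=\log\big(1+e^{(1-2y_p)\Delta_p(X)}\big),\qquad X\in\mathbb R^{n\times d}.\tag{1}$$
It is invariant under rigid motions, including reflections. A *second-order stationary point* has zero gradient and positive semidefinite Hessian. A local minimum is *spurious* if it is not global.

## The Landscape in the True Dimension

### A. Motivation

We first describe the mechanism informally. Hold all objects but one at their true positions. In high dimension, the comparisons determine the norm of the remaining point far more tightly than its direction. That point therefore approximately solves
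$$\min_x\ (x-z)^\top\Sigma_0(x-z)\quad\text{subject to}\quad|x|=|z|.$$
This is a trust-region subproblem, and it can have a non-global local minimum (Martínez 1994). Such a minimum reverses the sign of the coordinate of least variance. A reflected point also appears in the planar counterexample of Criscitiello et al. (2026).

For a Gaussian $z$, this trap exists with exponentially small probability. The main work is to prove that the full objective has no spurious minima when no object has a trap.

### B. The Threshold

Let $1=\lambda_1\le\dots\le\lambda_d\le\kappa$ be the eigenvalues of $\Sigma_0$ divided by the smallest one. Define
$$K_a(t)=\frac{(t-1)^2}{t-2}\cdot\frac{\lambda_a(2\lambda_a-t)}{(\lambda_a-t)^2},\qquad n_*=\inf_{2<t<\lambda_2}\ \prod_{a=2}^d\sqrt{1+K_a(t)},\tag{2}$$
with $n_*=\infty$ if $\lambda_2\le2$.

**Theorem 1.** *Assume (A1)–(A3), and fix $\theta,q>0$. The following hold with high probability.*

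1. *$F$ attains its minimum. After a rigid motion, every second-order stationary point satisfies $\frac1n\sum_i|x_i-z_i|^2\le d^{-q}$.*
2. *If $n\le e^{-\theta d}n_*$, then $F$ has exactly one second-order stationary point up to rigid motions, namely its global minimizer. Its mean squared error is $O_P(nd^2/N)$.*
3. *If $n\ge e^{\theta d}n_*$, then $F$ has a spurious local minimum.*

**Corollary 1.** *Under (A1)–(A3), the conclusion of Theorem 1(2) holds whenever $n\le3^d$. For isotropic $\Sigma_0$ it holds throughout the range (A2). For every $b>3$, there are $\kappa$ and admissible covariances for which $n=\lceil b^d\rceil$ gives a spurious local minimum with high probability.*

*Proof.* We have $(t-1)^2/(t-2)\ge4$ for $t>2$, and $(2-u)/(1-u)^2\ge2+3u$ for $0\le u<1$. Taking $u=t/\lambda_a$ gives $n_*\ge(9+24/\kappa)^{(d-1)/2}$. In the isotropic case $n_*=\infty$. For $\lambda_2=\dots=\lambda_d=\kappa$, we have $K_a(3)\to8$ as $\kappa\to\infty$. ∎

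### C. Convergence Results

SVRG-SBB has a stabilizer $\epsilon>0$ and an epoch length $m$. Epoch $s$ starts at $X^s$ and makes $m$ updates
$$X\leftarrow X-\eta_s\big(\nabla f_p(X)-\nabla f_p(X^s)+\nabla F(X^s)\big)$$
with uniformly random comparisons $p$. Its last iterate is $X^{s+1}$. With $S=X^{s+1}-X^s$, the next step size is
$$\eta_{s+1}=\frac1m\cdot\frac{\|S\|_F^2}{|\langle S,\nabla F(X^{s+1})-\nabla F(X^s)\rangle|+\epsilon\|S\|_F^2}.$$
We take $\eta_0=1/(m\epsilon)$.

**Theorem 2.** *Under the assumptions of Theorem 1(2), the data have the following property with high probability. For every bounded set $\mathcal U\subset\mathbb R^{n\times d}$ there is $\epsilon_0$, depending on $\mathcal U$ and the data, such that for all $\epsilon\ge\epsilon_0$, all $m\ge1$ and almost every $X^0\in\mathcal U$, the iterates $X^s$ converge almost surely to a global minimizer of $F$.*

Both theorems are proved in the supplementary material.

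## Conclusions

Under (A1)–(A3), non-convex ordinal embedding in the true dimension has only accurate local minima, and the covariance spectrum determines when all of them are global.

The results are asymptotic. Under (A1), a typical answer has a bias of order $d^{-1/2}$, and the proof uses this to linearize the loss on most triplets. Noiseless comparisons, fixed $d$ and other losses are not covered. Theorem 2 gives no iteration bound.

---

# Supplementary Materials

## Notation and Sampling Lemmas

**Scaling.** Let $s\asymp1/d$ be the smallest eigenvalue of $\Sigma_0$. Divide all coordinates by $\sqrt s$, work in the eigenbasis, and center $Z$. Then $z_i=\Sigma^{1/2}(g_i-\bar g)$, where $\Sigma=\operatorname{diag}(\lambda_a)$ and the $g_i$ are independent standard Gaussian vectors. Rescale the objective to
$$F(X)=\frac1{4s^2N}\sum_p\log(1+e^{u_p(X)}),\qquad u_p(X)=(1-2y_p)s\Delta_p(X).$$

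**Averages.** The symbol $\mathbb E$ averages over independent uniform indices in $[n]$, and $\|\cdot\|$ is the corresponding $L^2$ norm. For example, $\|V\|^2=\mathbb E|v_i|^2$. Put $\hat\Sigma=\mathbb Ez_iz_i^\top$, $\nabla_iF=n\,\partial F/\partial x_i$ and $\nabla_i^2F=n\,\partial^2F/\partial x_i^2$.

**Asymptotics.** Positive constants $c,C$ depend only on the fixed parameters, and $\operatorname{poly}(d)$ means at most $d^C$. The letter $\nu$ denotes a *negligible* quantity, one that is $O(d^{-q})$ for every fixed $q$. By (A2), $\operatorname{poly}(d)n^{-c}$ is negligible. *Almost all* indices means all but a negligible fraction.

By a diagonal argument, countably many high-probability statements may be assumed together. We then argue along an arbitrary sequence of such instances, stationary points and objects. This makes the $o(\cdot)$ bounds uniform.

**Population loss.** Let $\phi(t)=(2/s)\tanh(st/2)$. Then
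$$0<\phi'\le1,\qquad1-\phi'(t)\le C|t|/d,\qquad|\phi''|\le C/d,$$
and $\phi'\ge c$ on any range $|t|\le Cd$. Put $\ell(t,t^*)=\int_{t^*}^t(\phi(u)-\phi(t^*))\,du$. Up to a constant and to triples with repeated indices, the expectation of $F$ given $Z$ is
$$\bar F(X)=\tfrac1{16}\mathbb E\,\ell(\Delta_{ijk}(X),\Delta_{ijk}(Z)).$$
Write $\delta=\Delta(X)-\Delta(Z)$ and $r=\phi(\Delta(X))-\phi(\Delta(Z))$. Let $\Delta(X,V)$ be the symmetric bilinear form with $\Delta(X,X)=\Delta(X)$. Then
$$D\bar F[V]=\tfrac18\mathbb E\,r\Delta(X,V),\qquad D^2\bar F[V,V]=\tfrac18\mathbb E\,r\Delta(V)+\tfrac14\mathbb E\,\phi'(\Delta(X))\Delta(X,V)^2.\tag{3}$$

**One-point loss.** Place object $i$ at $x$, keep its partners $j,k$ at $x_j,x_k$, and evaluate $\Delta,\delta,r$ accordingly. Define
$$h_i^X(x)=\tfrac1{16}\mathbb E_{jk}\big[\ell(\Delta_{ijk},\Delta_{ijk}(Z))+2\ell(\Delta_{jik},\Delta_{jik}(Z))\big].$$
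With $\mu=\frac14\mathbb E_{jk}r_{jik}$, differentiation gives
$$\nabla h_i^X=\mu x-\tfrac14\mathbb E_{jk}(r_{ijk}+r_{jik})x_j,\tag{4}$$
$$v^\top\nabla^2h_i^Xv=\mu|v|^2+\tfrac14\mathbb E_{jk}\phi'(\Delta_{ijk})(v\cdot(x_j-x_k))^2+\tfrac12\mathbb E_{jk}\phi'(\Delta_{jik})(v\cdot(x-x_j))^2.\tag{5}$$
Also $\nabla_i\bar F(X)=\nabla h_i^X(x_i)$.

Finally, let $P_{ij}$ be $n/(6N)$ times the number of comparisons containing both $i$ and $j$, with $P_{ii}=0$.

**Lemma 1.** *The following hold with high probability, for any fixed $L$ and positive integer $q$.*

*(a) For all $i$, $cd\le\sum_{a\ge2}z_{ia}^2\le|z_i|^2\le Cd$. Also $|\bar g|=\nu$.*

*(b) $\hat\Sigma=\Sigma+\nu$. For all matrices $Q$ simultaneously,*
$$\mathbb E|z_i^\top Qz_i-\operatorname{tr}Q\Sigma|^{2q}\le C_q\|Q\|_F^{2q}.$$
*Hence, for each $Q$, almost all $i$ satisfy $|z_i^\top Qz_i-\operatorname{tr}Q\Sigma|\le d^{0.1}\|Q\|_F$.*

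*(c) Each object occurs $(1+\nu)N/n$ times in each position, and at least $cN/n$ times in the second position with label 0. Also $\|P-\mathbf 1\mathbf 1^\top/n\|_{\rm op}\le n^{-\gamma/3}$.*

*(d) Uniformly over all $X$ and $t$, the fraction of comparisons with $u_p(X)>t$ is within $\nu$ of its expectation given $Z$.*

*(e) Uniformly over $X,V$ with rows of norm at most $L\sqrt d$, the following are negligible:*
$$D(F-\bar F)(X)[V],\qquad D^2(F-\bar F)(X)[V,V],\qquad\mathbb E\,v_i^\top\big(\nabla_i^2F(X)-\nabla^2h_i^X(x_i)\big)v_i.$$

*(f) Let $Z^{i,x}$ be $Z$ with row $i$ replaced by $x$. Uniformly over $i$ and $|x|\le L\sqrt d$, the function $n(F(Z^{i,x})-F(Z))-h_i^Z(x)$ and its first two derivatives are negligible. Also $|D^2(F-\bar F)(Z)[V,V]|\le\nu\|V\|^2$ for all $V$.*

*Proof.* Part (a) follows from chi-square tail bounds and $n\le e^{\Lambda d}$.

For (b), Chebyshev's inequality and a union bound put all $\operatorname{poly}(d)$ empirical moments of degree at most $4q$ within $n^{-1/4}$ of their Gaussian values. Normalize $\|Q\|_F=1$, expand, and use the moment bound for Gaussian quadratic forms. The last assertion is Markov's inequality with $q$ arbitrary.

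The counts in (c) follow from Chernoff's bound. For $P$ we use the matrix Bernstein inequality (Tropp 2012). A sum of independent centered symmetric matrices of size $n^{O(1)}$, with summand norms at most $b$ and total variance of norm at most $v$, has norm $O(\sqrt{v\log n}+b\log n)$ with high probability. Here $b,v=O(n/N)$. The last claim of (f) follows likewise with $b,v\le\operatorname{poly}(d)n/N$, since each summand involves three uniformly random rows.

For (d), the sets in question are determined by the signs of at most $2n^3$ quadratic polynomials in $nd+1$ variables. There are at most $(Cn^3)^{nd+1}$ sign patterns (Warren 1968). Apply Hoeffding's inequality and a union bound.

Each empirical quantity in (e) is an average of $N$ independent terms, bounded and Lipschitz in the rows with constants $\operatorname{poly}(d)$. Apply Hoeffding's inequality on a $1/n$-net of size $e^{O(nd\log n)}$. For the first claim of (f), do the same with the $(3+\nu)N/n$ comparisons containing $i$ and a net of size $e^{O(d\log n)}$. Repeated indices change the expectations by at most $\operatorname{poly}(d)/n$. ∎

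If $X,X'$ have rows of norm $O(\sqrt d)$ and $\rho_i=|x_i-x_i'|$, the counts in (c) give
$$\begin{aligned}|\nabla_iF(X)-\nabla_iF(X')|+\|\nabla_i^2F(X)-\nabla_i^2F(X')\|_{\rm op}&\le\operatorname{poly}(d)\,(\rho_i+(P\rho)_i),\\ |D^2F(X)[V,V]-D^2F(X')[V,V]|&\le\operatorname{poly}(d)\max_i\rho_i\,\|V\|^2.\end{aligned}\tag{6}$$

**Lemma 2.** *Let $\rho\in\mathbb R_+^n$ satisfy $\rho_i\le L(P\rho)_i+\zeta$ for all $i$, where $L\ge1$ and $\zeta\ge0$. Then $\max_i\rho_i\le CL^{q}(\mathbb E\rho_i+\zeta)$ with $q=\lceil3/\gamma\rceil$.*

*Proof.* Iterating gives $\rho\le L^qP^q\rho+CL^q\zeta$ entrywise. Write $P=\mathbf 1\mathbf 1^\top/n+\Xi$ and expand $P^q$. The entries of $\Xi^q$ are at most $1/n$ in absolute value. Every other product contains $\mathbf 1\mathbf 1^\top/n$. Its entries are $O(1/n)$, because $\Xi$ has bounded absolute row and column sums. ∎

**Lemma 3.** *Every centered stationary point satisfies $\max_i|x_i|\le C\sqrt d$. Moreover, $F$ is coercive on centered configurations.*

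*Proof.* Let $\chi(u)=\min(u\sigma(u),T)$, with a constant $T\ge1$ chosen below.

*Step 1: if $\sum_p\chi(u_p(X))\le0$, then some object has all but $n/d$ objects within distance $C\sqrt d$.*

Write $t=s\Delta(X)$, $t^*=s\Delta(Z)$ and $m_T(t)=\min(t^2,|t|,T)$. The expectation of $\chi(u_p)$ over the label is
$$\tfrac12(\chi(t)+\chi(-t))-(\sigma(t^*)-\tfrac12)(\chi(t)-\chi(-t))\ \ge\ \tfrac16m_T(t)-\tfrac12|t^*|\min(|t|,T).$$
This is at least $m_T(t)/12-t^{*2}$ when $|t^*|\le1/6$, which holds for almost all triples. Also $\mathbb Et^{*2}\le C/d$. Since $\chi$ has bounded variation, Lemma 1(d) gives $\mathbb Em_T(t)\le C_0/d$ for large $n$, with $C_0\ge1$ independent of $T$. Take $T=64C_0$.

Let $D_{ij}=s|x_i-x_j|^2$. We have $D_{ij}-D_{kl}=s\Delta_{ijk}+s\Delta_{kil}$ and $\min(t^2,T^2)\le Tm_T(t)$. So some value $D_0=D_{kl}$ satisfies
$$\mathbb E_{ij}\min((D_{ij}-D_0)^2,T^2)\le T^2/(16d).\tag{7}$$
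By averaging, there is a list of $4d$ objects on which these truncated squares, over pairs of distinct list positions, sum to at most $T^2d$. At most $d$ of the pairs are truncated. Delete $d$ positions so that no truncated pair remains.

The resulting $3d\times3d$ matrix $H=(D_0-D_{ij})$ has rank at most $d+2\le2d$. From $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\|H\|_F^2$ we get
$$9d^2D_0^2\le2d(3dD_0^2+T^2d),$$
so $D_0\le T$. By (7), $D_{ij}\ge2T$ for at most a fraction $1/(16d)$ of pairs. This proves Step 1.

*Step 2: stationary points.* Stationarity under scaling gives $\sum_pu_p\sigma(u_p)=0$, so Step 1 applies. Move the object it provides to the origin and put $\rho_i=|x_i|$. Stationarity in $x_i$ gives
$$\sum_{p\ni i}(\sigma(s\Delta_p)-y_p)\,x_i\cdot\partial_{x_i}\Delta_p=0.$$
Let $b_p$ be the sum of the norms of the other two objects in $p$. If $i$ is in the first position, the summand is at least $-2\rho_ib_p$. If $i$ is in the second position and $b_p\le\rho_i/4$, then $\Delta_p\ge\rho_i^2/2$. Hence, for any value of $b_p$, the summand in the second position is at least
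$$2\rho_i^2\big(1-y_p-e^{-s\rho_i^2/2}\big)-10\rho_ib_p.$$
The third position gives the same bound with $y_p$ in place of $1-y_p$.

Sum these bounds and use Lemma 1(c). Whenever $\rho_i\ge C\sqrt d$, we obtain $\rho_i\le C(P\rho)_i$. Lemma 2 and Step 1 then give
$$\max_i\rho_i\le C(\mathbb E\rho_i+\sqrt d)\le C(\sqrt d+\max_i\rho_i/d).$$
The claimed bound follows, and centering preserves it.

*Step 3: coercivity.* If coercivity fails, normalizing an unbounded sequence gives a centered $X\ne0$ with $u_p(X)\le0$ for all $p$. Step 1 applies to every multiple of $X$, so all but $n/d$ objects share one location. Let $\rho$ be the indicator of the other objects.

If $\rho_i=1$, a comparison with $i$ in the second position and label 0 cannot have both partners at the shared location. Thus $\rho\le CP\rho$, and Lemma 2 gives $\max_i\rho_i\le C/d$. So $\rho=0$ and $X=0$, a contradiction. ∎

## Proof of Theorem 1

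### A. Every Second-Order Stationary Point Is Accurate

Call $X$ *aligned* if it is centered and $A=\mathbb Ez_ix_i^\top$ is symmetric positive semidefinite. Any configuration can be aligned by a rigid motion. For aligned $X$, put
$$W=X-Z,\qquad B=\mathbb Ex_ix_i^\top,\qquad\Omega=\mathbb Ew_iw_i^\top=B+\hat\Sigma-2A.$$
The use of this Procrustes residual, and part (a) below, follow Tu et al. (2016) and Ge, Jin and Zheng (2017).

**Lemma 4.** *For aligned $X$:*

*(a) $\|W\|^2+\|\Omega\|_F^2+\|B-\hat\Sigma\|_F^2\le C\|\delta\|^2$.*

*(b) If $B\succeq c_0I$ for a constant $c_0>0$, then $\mathbb E\,\delta_{ijk}\big(\delta_{ijk}-2w_i\cdot(w_j-w_k)\big)\ge c\|\delta\|^2$.*

*Proof.* Let $e_i=|x_i|^2-|z_i|^2$, $\Gamma_{ij}=x_i\cdot x_j-z_i\cdot z_j$ and $J=\|B-A\|_F^2+\operatorname{tr}A\Omega$. Expanding and using the centering gives
$$\|\delta\|^2=2\operatorname{Var}e+8\|\Gamma\|^2,\qquad\|\Gamma\|^2=\|B-A\|_F^2+\|\hat\Sigma-A\|_F^2+2\operatorname{tr}A\Omega.$$
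This bounds $\Omega$ and $B-\hat\Sigma$ as claimed.

Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue below $1/4$. Its rank $k$ is at most $16\|\hat\Sigma-A\|_F^2$. Therefore
$$\|W\|^2=\operatorname{tr}\Omega\le4\operatorname{tr}A\Omega+\sqrt k\,\|\Omega\|_F\le C\|\Gamma\|^2,$$
which proves (a).

The left side of (b) expands to $2\operatorname{Var}e+16J$. Now let $\Pi$ use the cutoff $c_0/2$, so that $k\le C\|B-A\|_F^2$. Then
$$\operatorname{tr}\Pi\Omega\le\sqrt k\,\|B-A\|_F+2\kappa k\le CJ,\qquad\operatorname{tr}(I-\Pi)\Omega\le C\operatorname{tr}A\Omega.$$
So $\|W\|^2\le CJ$. Since $\|\hat\Sigma-A\|_F^2=\|\mathbb Ez_iw_i^\top\|_F^2\le2\kappa\|W\|^2$, we get $\|\Gamma\|^2\le CJ$. ∎

**Proposition 1.** *Every aligned second-order stationary point has $\|W\|=\nu$.*

*Proof.* By Lemma 3, the rows of $X$ are $O(\sqrt d)$. Hence $r\delta\ge c\delta^2$ and $|r|\le|\delta|$. By Lemma 1(e), $D\bar F[V]=\nu$ and $D^2\bar F[V,V]\ge-\nu$ for all $V$ with rows $O(\sqrt d)$. Choosing the rows of $V$ separately in Lemma 1(e) and using Markov's inequality also gives
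$$|\nabla h_i^X(x_i)|=\nu,\qquad\nabla^2h_i^X(x_i)\succeq-\nu I\qquad\text{for almost all }i.\tag{8}$$
Since $2\Delta(X,W)=\delta+\Delta(W)$, we have
$$\mathbb E\,r(\delta+\Delta(W))=\nu.\tag{9}$$

Let $b_1\le b_2\le\cdots$ be the eigenvalues of $B$, and let $p_0$ be a unit eigenvector for $b_1$. Put
$$\alpha_i=|x_i|^2-\operatorname{tr}B,\qquad\alpha_i^*=|z_i|^2-\operatorname{tr}\hat\Sigma,\qquad\mu_i=\tfrac14\mathbb E_{jk}r_{jik}.$$
Antisymmetry of $r$ in its last two indices gives $\mathbb E\mu_i=0$. All quantities below are polynomially bounded, so a negligible set of indices contributes $\nu$ to any average.

*Step 1: preliminary bounds.* Taking $V=X$ in (3) gives $c\|\Delta(X)\|^2\le\|\Delta(Z)\|\,\|\Delta(X)\|+\nu$. Since $\|\Delta(Z)\|^2\le Cd$,
$$2\|\alpha\|^2+8\|B\|_F^2=\|\Delta(X)\|^2\le Cd.$$
In particular $b_2\le C$. Test (5) with a unit vector orthogonal to $x_i$ in the span of the two bottom eigenvectors of $B$. For almost all $i$ this gives
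$$\mu_i\ge-b_2-\nu.\tag{10}$$

Fix such an $i$. Put $\xi_j=x_i\cdot x_j$, so that $\|\xi\|^2=x_i^\top Bx_i$. We have
$$\Delta_{ijk}(X)=-2\xi_j+\alpha_j+[2\xi_k-\alpha_k],\qquad\Delta_{jik}(X)=-2\xi_j+2x_j\cdot x_k+[\alpha_i-\alpha_k].\tag{11}$$
Each bracket $u$ is independent of $j$. So $\mathbb E_{jk}\phi(u)\xi_j=0$, and $-\xi_j(\phi(u-2\xi_j)-\phi(u))\ge c\xi_j^2$. The middle terms in (11) have norm $O(\sqrt d)$, as do all the $j$-dependent terms for $Z$. Taking the inner product of (4) with $x_i$ therefore gives
$$\mu_i|x_i|^2+c\|\xi\|^2\le C\sqrt d\,\|\xi\|+\nu.$$
With (10), this shows that almost all $i$ satisfy
$$x_i^\top Bx_i\le Cd,\qquad\mu_i|x_i|^2\le Cd.\tag{12}$$

*Step 2: a second-order inequality.* Choose unit vectors $p_i$, and let $V^{(a)}$ have rows $w_{ia}p_i$. With $\Theta_{ij}=(w_i\cdot w_j)(1-p_i\cdot p_j)$,
$$\sum_a\Delta_{ijk}(V^{(a)})=\Delta_{ijk}(W)+2\Theta_{ij}-2\Theta_{ik}.$$
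Sum the inequalities $D^2\bar F[V^{(a)},V^{(a)}]\ge-\nu$ over $a$ and use (9). Expand $\Delta(X,V^{(a)})$ into its six inner products, and absorb the term $C\|\delta\|\|\Theta\|$. The result is
$$\|\delta\|^2\le C\|\Theta\|^2+C\,\mathbb E|w_i|^2\big((x_i\cdot p_i)^2+p_i^\top Bp_i\big)+\nu.\tag{13}$$
The choice $p_i=p_0$ gives $\|W\|^2\le Cdb_1+\nu\le C\operatorname{tr}B+\nu$. Since $d/2\le\|Z\|^2\le2\operatorname{tr}B+2\|W\|^2$, we obtain $\operatorname{tr}B\ge cd$.

*Step 3: the norms concentrate.* By (11) and (12), almost all $i$ satisfy
$$4\mu_i=\phi(\alpha_i)-\phi(\alpha_i^*)+O(\sqrt d),\qquad|\alpha_i^*|\le Cd^{0.6}.$$
Then (10) gives $\alpha_i\ge-Cd^{0.6}$, so $|x_i|^2\ge cd$. Next (12) gives $\mu_i\le C$, and hence $\alpha_i\le Cd^{0.6}$. Using $|\phi(t)-t|\le Ct^2/d$, we now get $4\mu_i=\alpha_i-\alpha_i^*+O(d^{0.2})$. So almost all $i$ satisfy
$$|\mu_i|\le C,\qquad|x_i|^2\ge cd,\qquad|\alpha_i|\le Cd^{0.6},\qquad|\alpha_i-\alpha_i^*|\le Cd^{0.2}.\tag{14}$$

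*Step 4: $b_1\ge c$.* Suppose that $b_1\to0$ along a subsequence, and put $\vartheta=b_1^{1/4}+1/d$. We use directions tangent to the spheres $|x|=|x_i|$, as in Mei et al. (2017).

Let $\mathcal I$ consist of the indices that violate (12) or (14), or have $|x_i\cdot p_0|>\vartheta|x_i|$. Since $\mathbb E(x_i\cdot p_0)^2=b_1$, the fraction of indices in $\mathcal I$ is at most $C\vartheta^2/d+\nu$. Hence $\mathbb E|w_i|^2\mathbf 1_{\mathcal I}(i)=o(1)$.

For $i\notin\mathcal I$, let $p_i$ be the normalized projection of $p_0$ onto $x_i^\perp$. Then $|p_i-p_0|\le2\vartheta$, and $p_i^\top Bp_i\le C\vartheta^2$ by (12) and (14). For $i\in\mathcal I$, choose $p_i\perp x_i$ with $p_i^\top Bp_i\le b_2\le C$. With these choices,
$$\|\Theta\|^2\le C\vartheta^4\|\Omega\|_F^2+8\|\Omega\|_F\,\mathbb E|w_i|^2\mathbf 1_{\mathcal I}(i).$$
By (13) and Lemma 4(a), $\|\delta\|^2\le o(1)(\|\delta\|^2+1)$. Thus $\|\delta\|=o(1)$ and $\|B-\hat\Sigma\|_F=o(1)$. This contradicts $b_1\to0$.

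*Step 5: an equation for each point.* Apply
$$|\phi(t+u)-\phi(t)-u|\le C|u|(|t|+|u|)/d$$
to both expressions in (11), with $t=-2\xi_j$. For almost all $i,j$, the remainder $u$ has $\mathbb E_ku^2\le Cd^{1.2}$, and $\mathbb E_ku$ equals $\alpha_j$ or $\alpha_i$. Do the same for $Z$, where also $|z_i\cdot z_j|\le d^{0.6}$ for almost all $j$. Put $\tilde\phi(t)=\phi(2t)/2$. Using (14), for almost all $i$,
$$-\tfrac14\mathbb E_k(r_{ijk}+r_{jik})=\tilde\phi(x_i\cdot x_j)-z_i\cdot z_j+\varepsilon_{ij},\qquad\mathbb E_j\varepsilon_{ij}^2\le Cd^{0.4}.$$

Put $l_i=B^{-1}Az_i$, and drop the index $i$. By (4) and (8), every $v$ with $|v|^2+v^\top Bv\le Cd$ satisfies
$$\mu\,x\cdot v+\mathbb E_j\tilde\phi(x\cdot x_j)(v\cdot x_j)=l^\top Bv+o(d).\tag{15}$$

Since $AB^{-1}A\preceq\hat\Sigma$ and $b_1\ge c$, the matrices $B^{-1}A$ and $B^{-2}A$ have bounded operator norm, and $l^\top Bl\le Cd$. By Lemma 1(b), almost all $i$ also have these properties:

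- $|l|^2=\bar l+o(d)$, where $\bar l$ does not depend on $i$;
- $(l\cdot p_0)^2=o(d)$;
- for $v=l$ and $v=B^{-1}l$, almost all $j$ satisfy $|v\cdot x_j|\le d^{0.6}$.

Call $i$ *good* if it has these properties and satisfies (10), (12), (14) and (15). For good $i$ and either of these two vectors $v$, replacing $\tilde\phi$ by the identity in (15) costs at most $Cd^{0.6}x^\top Bx/d+\nu$. Hence
$$x^\top(\mu I+B)v=l^\top Bv+o(d)\qquad\text{for }v\in\{l,B^{-1}l\}.\tag{16}$$

*Step 6: every good index has $\mu=o(1)$ and $|x-l|^2=o(d)$.*

First suppose $\mu\le\nu$. By (10), $(1+\mu/b_a)^2\le1+\mu/b_a+\nu$ for $a\ge2$. The component of $l$ along $p_0$ contributes only $o(d)$. Taking $v=B^{-1}l$ in (16) gives
$$2|l|^2=2x^\top(I+\mu B^{-1})l+o(d)\le|x|^2+|l|^2+\mu\,l^\top B^{-1}l+o(d).$$
That is,
$$|l|^2-\mu\,l^\top B^{-1}l\le|x|^2+o(d)\qquad\text{whenever }\mu\le\nu.\tag{17}$$
Since $\mathbb E\mu_i=0$, some good index has $\mu\le\nu$. Therefore $\bar l\le\operatorname{tr}B+o(d)$. It follows that *every* good index satisfies
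$$2x\cdot(x-l)=|x|^2-|l|^2+|x-l|^2\ge-o(d).$$

Now take $v=x-l$ in (15). We have $l^\top Bv=\mathbb E_j\tilde\phi(l\cdot x_j)(v\cdot x_j)+o(d)$, and $\tilde\phi'\ge c$ on the relevant range. Thus
$$\mu\,x\cdot(x-l)+c(x-l)^\top B(x-l)\le o(d).$$
If $\mu\ge-o(1)$, this gives $(x-l)^\top B(x-l)=o(d)$, and hence $|x-l|^2=o(d)$. In that case (16) with $v=l$ gives $\mu\,x\cdot l=o(d)$, so $\mu=o(1)$.

Some good index has $\mu\ge-\nu$. For it $|x-l|^2=o(d)$, so $\bar l=\operatorname{tr}B+o(d)$. At every good index we then have $l^\top B^{-1}l\ge|l|^4/(l^\top Bl)\ge cd$. Now (17) shows that $\mu\ge-o(1)$ at every good index, which completes Step 6.

*Step 7: conclusion.* By Step 6, $x_i\cdot x_j=l_i\cdot x_j+o(d)=o(d)$ for almost all pairs. So $\Delta(X)$ and $\Delta(Z)$ are $o(d)$ on almost all triples, and $r=(1+o(1))\delta$ there. Expand
$$\Delta_{ijk}(W)=|w_j|^2-|w_k|^2-2w_i\cdot(w_j-w_k)$$
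in (9) and apply both parts of Lemma 4:
$$\nu=8\,\mathbb E\mu_i|w_i|^2+\mathbb E\,r\big(\delta-2w_i\cdot(w_j-w_k)\big)\ge(c-o(1))\|\delta\|^2-\nu.$$
Thus $\|\delta\|=\nu$ and $\|W\|=\nu$. ∎

Lemma 3 and Proposition 1 prove Theorem 1(1).

### B. The One-Point Problem

Fix any object $i$, and write $h=h_i^Z$ and $z=z_i$. For $|x|\le C\sqrt d$, put
$$w=x-z,\qquad e=|x|^2-|z|^2,\qquad Q(x)=w^\top\Sigma w.$$
Let $\alpha^*=|z|^2-\operatorname{tr}\hat\Sigma$ and $\beta=(1+\phi'(\alpha^*))/2\in[\frac12+c,1]$.

By Lemma 1(b), $\Delta_{ijk}$ and $\Delta_{jik}-\alpha^*-e$ have all fixed $L^q$ norms $O(\sqrt d)$ in $(j,k)$. Taylor expansion of $\phi$ in (4), with $|\phi''|\le C/d$, gives
$$4\mu=\phi(\alpha^*+e)-\phi(\alpha^*)+O(1),\qquad\nabla h=\mu x+\beta\Sigma w+O(1+|e|/\sqrt d).\tag{18}$$
Here we used $|\mathbb E_{jk}f_{jk}z_j|\le C\|f\|$ for the remainders.

We have $\delta_{ijk}=-2w\cdot(z_j-z_k)$ and $\delta_{jik}=e-2w\cdot z_j$, so $h\ge ce^2$. If $e=o(d)$, then for almost all $(j,k)$ the slopes of $\phi$ in the two terms of $h$ are $1+o(1)$ and $2\beta-1+o(1)$. In that case
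$$\begin{aligned}h&=(1+o(1))\big(\tfrac\beta2Q+\tfrac{2\beta-1}{16}e^2\big)+\nu,\\ v^\top\nabla^2h\,v&=\mu|v|^2+(1+o(1))\big(\beta v^\top\Sigma v+(\beta-\tfrac12)(v\cdot x)^2\big).\end{aligned}\tag{19}$$

**Lemma 5.** *Suppose $|x|\le C\sqrt d$, $|\nabla h(x)|\le1/d$ and $\nabla^2h(x)\succeq-I/d$. Put $t=-\mu/\beta$. Then*
$$e=O(1),\qquad(\Sigma-tI)x=\Sigma z+O(1),\qquad-o(1)\le t\le\lambda_2+o(1).$$
*If $t=o(1)$, then $|x-z|\le C|\nabla h(x)|$.*

*Proof.* Testing (5) on $x^\perp$ gives $\mu\ge-C$. By (18), $e\ge-C$, so $|x|^2\ge cd$. The gradient formula then gives $|\mu|\le C$. Hence $e=O(1)$, and the stated equation follows.

Testing (19) with a vector orthogonal to $x$ in the first two coordinates gives $t\le\lambda_2+o(1)$. If $t\le-c$, the equation gives $|x|\le|z|/(1+c/\kappa)+O(1)$, which contradicts $e=O(1)$.

Finally, (4) gives the identity
$$w\cdot\nabla h=\tfrac1{16}\mathbb E_{jk}r_{ijk}\delta_{ijk}+\tfrac18\mathbb E_{jk}r_{jik}\delta_{jik}+\tfrac12\mu|w|^2.$$
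The first term is at least $c|w|^2$ and the second is nonnegative. This proves the last claim. ∎

For the remaining two parts, define
$$\psi_a(t)=\lambda_a\Big(\frac{\lambda_a^2}{(\lambda_a-t)^2}-1\Big),\qquad\omega(t)=\begin{cases}0,&0\le t\le2,\\1-(t-1)^{-2},&t>2.\end{cases}$$
For $a\ge2$, the function $\psi_a$ is increasing on $[0,\lambda_2)$ and satisfies $\psi_a(t)\ge2t$. The function $\omega$ is 2-Lipschitz. For $2<t<\lambda_2$ we have $\omega=-\psi_1$ and $K_a=\psi_a/\omega$.

We also need curvature at $Z$. Let $G(V)=|\mathbb Ev_i|^2+\|\operatorname{skew}(\mathbb Ez_iv_i^\top)\|_F^2$. For centered $V$,
$$\|\Delta(Z,V)\|^2\ge2\,\mathbb E(z_i\cdot v_j+v_i\cdot z_j)^2\ge4\,\mathbb Ev_i^\top\hat\Sigma v_i-4G(V).$$
By (3), translation invariance and Lemma 1(f),
$$D^2F(Z)[V,V]+2G(V)\ge c\|V\|^2\qquad\text{for all }V.\tag{20}$$

### C. Below the Threshold

**Lemma 6.** *If $n\le e^{-\theta d}n_*$, then with high probability $t=o(1)$ in Lemma 5, uniformly over all objects $i$ and all admissible $x$.*

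*Proof.* Suppose that $t\to t_0>0$ along a subsequence. Write $g=g_i$, and put $\tilde z=\Sigma^{-1}(\Sigma-tI)x=\Sigma^{1/2}g+O(1)$.

Fix $\zeta>0$ and take $0\le t'\le t-\zeta$. Since $t\le\lambda_2+o(1)$, for $a\ge2$ we have $|\lambda_a-t|\le\lambda_a-t'$ and $\lambda_a-t'\ge\zeta/2$. Therefore
$$x_a^2-\tilde z_a^2\ge\psi_a(t')\tilde z_a^2/\lambda_a\quad(a\ge2),\qquad x_1^2-\tilde z_1^2\ge-\omega(t)\tilde z_1^2.$$
Summing and using $e=O(1)$ gives
$$\sum_{a\ge2}\psi_a(t')g_a^2\le\omega(t)g_1^2+O_\zeta(\sqrt d).\tag{21}$$

First take $t'=t/2$. By Lemma 1(a), $\omega(t_0)\ge ct_0$. So $t_0\ge2+c_1$, where $c_1>0$ depends only on the model constants.

Now fix a small $\zeta<c_1/4$, and let $t'$ be a multiple of $\zeta$ in $[t-2\zeta,t-\zeta]$. Then $2<t'<\lambda_2$. The left side of (21) is at least $cd$, and $\omega(t)\le\omega(t')+4\zeta$. Hence
$$g_1^2\ge(1-C\zeta)\sum_{a\ge2}K_a(t')g_a^2,\tag{22}$$
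with $C$ independent of $\zeta$.

We have $\Pr(g_1^2\ge u)\le e^{-u/2}$. So for fixed $i$ and $t'$, the probability of (22) is at most
$$\prod_{a\ge2}\big(1+(1-C\zeta)K_a(t')\big)^{-1/2}\le(1-C\zeta)^{-d/2}/n_*.$$
There are $n$ objects and at most $\kappa/\zeta$ values of $t'$. If $\zeta$ is small in terms of $\theta$, then with high probability (22) holds for none of them. ∎

*Proof of Theorem 1(2).* Let $X$ be an aligned second-order stationary point, and put $\rho_i=|x_i-z_i|$. Compare $X$ with $Z^{i,x_i}$ using (6) and Lemma 1(f). For every $i$,
$$|\nabla h_i^Z(x_i)|\le\varepsilon_i,\qquad\nabla^2h_i^Z(x_i)\succeq-\varepsilon_iI,\qquad\varepsilon_i=\operatorname{poly}(d)(P\rho)_i+\nu.$$
If $\varepsilon_i\le1/d$, Lemmas 5 and 6 give $\rho_i\le C\varepsilon_i$. Otherwise $\rho_i\le C\sqrt d\le Cd^{3/2}\varepsilon_i$. In both cases $\rho_i\le\operatorname{poly}(d)(P\rho)_i+\nu$. Lemma 2 and Proposition 1 now give $\max_i\rho_i=\nu$.

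Thus all aligned second-order stationary points lie in the convex set
$$\{X:\ G(X)=0,\ \max_i|x_i-z_i|\le\nu\}.$$
By (20) and (6), $F$ is strongly convex on this set, so there is at most one such point. A global minimizer exists and is such a point.

Strong convexity also gives $\|W\|^2\le C\,\mathbb E|\nabla_iF(Z)|^2$. Given $Z$, the $N$ summands of the Euclidean gradient at $Z$ are independent and centered, with norm $O(d^{3/2}/N)$. So the right side has expectation $O(nd^3/N)$. Multiplying by $s\asymp1/d$ restores the original units. ∎

### D. Above the Threshold

**Lemma 7.** *If $n\ge e^{\theta d}n_*$, then with high probability there are an object $i$ and a point $x^\circ$, with $|x^\circ|\le C\sqrt d$, such that*
$$\nabla h_i^Z(x^\circ)=0,\qquad\nabla^2h_i^Z(x^\circ)\succeq cI,\qquad h_i^Z(x^\circ)\ge cd.$$

*Proof. Finding the object.* Choose $t_0\in(2,\lambda_2)$ at which the product in (2) is at most $2n_*$. Since $K_a(t_0)\ge2/(t_0-2)$ and $n_*\le e^{\Lambda d}$, we have $t_0-2\ge c$. For a small fixed $\zeta$, put $t=t_0-\zeta$. Then $K_a(t)\le(1+C\zeta)K_a(t_0)$.

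We have $\Pr(g_1^2\ge u)\ge c_\zeta e^{-(1+\zeta)u/2}$. So the event
$$g_1^2\ge(1+\zeta)\sum_{a\ge2}K_a(t)g_a^2$$
has probability at least $c_\zeta e^{-C\zeta d}/(2n_*)$. Choose $\zeta$ with $C\zeta<\theta$. By independence, with high probability the event occurs for some object $i$. Write $z=z_i$. Constants may now depend on $\zeta$.

*A minimum on the sphere.* Following Martínez (1994), consider
$$x(u)=(\Sigma-uI)^{-1}\Sigma z,\qquad\Psi(u)=|x(u)|^2-|z|^2=\sum_a\psi_a(u)z_a^2/\lambda_a.$$
The function $\Psi$ is convex on $(1,\lambda_2)$, with $\Psi(2)>0$ and $\Psi(t)\le-cd$. It therefore has a root $\tau\in(2,t)$ with $\Psi'(\tau)\le-cd$.

Put $x^*=x(\tau)$, $\hat x=x^*/|x^*|$ and $M=\Sigma-\tau I$. The matrix $M$ has one eigenvalue below $-1$, and the others are at least $\zeta$. Since $\Psi'(\tau)=2x^{*\top}M^{-1}x^*$, a small constant $c_2<\zeta/2$ satisfies $\hat x^\top(M-c_2I)^{-1}\hat x\le-c$.

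For a large constant $L$, the matrix determinant lemma shows that $M-c_2I+L\hat x\hat x^\top$ has positive determinant. By interlacing, it has at most one nonpositive eigenvalue. Hence
$$M+L\hat x\hat x^\top\succeq c_2I.\tag{23}$$

On the sphere $|x|=|z|$,
$$Q(x)-Q(x^*)=(x-x^*)^\top M(x-x^*),\qquad\hat x\cdot(x-x^*)=-\frac{|x-x^*|^2}{2|z|}.$$
So $Q(x)-Q(x^*)\ge\frac{c_2}2|x-x^*|^2$ on the part of the sphere with $|x-x^*|\le2c_3\sqrt d$, for a small constant $c_3$.

*A minimum of $h$.* Let $x^\circ$ minimize $h$ on the ball $|x-x^*|\le c_3\sqrt d$. Since $ce^2\le h(x^\circ)\le h(x^*)\le Cd$, the point $x^\circ$ is within $O(1)$ of the sphere. By (19), $Q(x^\circ)\le Q(x^*)+o(d)$. Therefore $|x^\circ-x^*|=o(\sqrt d)$, and $x^\circ$ is an interior minimum.

Comparing Lemma 5 with $Mx^*=\Sigma z$ gives $-\mu/\beta=\tau+o(1)$ at $x^\circ$. Since $|x^\circ|^2\ge cd\to\infty$, (19) and (23) give $\nabla^2h(x^\circ)\succeq cI$. Finally, $\Sigma(x^*-z)=\tau x^*$ implies $Q(x^*)\ge cd$, so $h(x^\circ)\ge cd$. ∎

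*Proof of Theorem 1(3).* Put $Y=Z^{i,x^\circ}$ and $\Phi=F+G$. All entries of $P$ are negligible. So Lemma 1(f) and (6) give $\max_j|\nabla_j\Phi(Y)|=\nu$.

Let $V'$ be $V$ with row $i$ set to zero. The comparisons containing $i$ satisfy
$$\frac1N\sum_{p\ni i}\ \sum_{j\in p\setminus\{i\}}|v_j|^2=6\,\mathbb E_jP_{ij}|v_j|^2\le\nu\|V\|^2.$$
By Cauchy–Schwarz, their contribution to the Hessian outside the block $(i,i)$ is negligible. Also $G(V)=G(V')+\nu\|V\|^2$. Using (20), Lemma 1(f) and Lemma 7,
$$D^2\Phi(Y)[V,V]\ge D^2\Phi(Z)[V',V']+\tfrac1nv_i^\top\nabla^2h_i^Z(x^\circ)v_i-\nu\|V\|^2\ge c\|V\|^2.$$
By (6), $\Phi$ is strongly convex on $\mathcal B=\{X:\max_j|x_j-y_j|\le d^{-C_1}\}$ for a large constant $C_1$. Here $y_j$ denotes a row of $Y$.

Let $X$ minimize $\Phi$ on $\mathcal B$, and put $\rho_j=|x_j-y_j|$. Strong convexity gives $\|\rho\|=\nu$. Strong convexity in row $j$ alone bounds $\rho_j$ by $C|\nabla_j\Phi|$, evaluated at $X$ with that row reset to $y_j$. By (6),
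$$\rho_j\le\operatorname{poly}(d)\big((P\rho)_j+\mathbb E_k\rho_k\big)+\nu.$$
Lemma 2 gives $\max_j\rho_j=\nu$.

For $X'$ close enough to $X$, the mean of $X'$ is negligible and $\mathbb Ez_jx_j'^\top=\Sigma+\nu$. The rigid motion that aligns $X'$ is thus within $\nu$ of the identity. The aligned copy $X''$ lies in $\mathcal B$ and has $G(X'')=0$. Therefore
$$F(X')=\Phi(X'')\ge\Phi(X)\ge F(X),$$
so $X$ is a local minimum of $F$.

Moving row $i$ of $X$ to $z_i$ affects only the comparisons containing $i$. By Lemma 1(c) and (f), it lowers $nF$ by $h_i^Z(x^\circ)+\nu>0$. So $X$ is not a global minimum. ∎

## Proof of Theorem 2

Saddle avoidance is known for constant step sizes (Lee et al. 2017) and for a line search that eventually becomes constant (Muşat and Boumal 2025). The SBB step keeps depending on the previous displacement, so we compare two runs directly.

In this section the data are fixed, norms are Euclidean, and $s$ is the epoch number. Constants may depend on the data and on $\mathcal U$, but not on $m$, $\epsilon$ or the sampled indices. Put $\tau=1/\epsilon$, $\tau_s=m\eta_s$ and $g_s=\nabla F(X^s)$. Fix the sequence of sampled indices.

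*Step 1: convergence.* The updates preserve the centroid. By Lemma 3, the configurations with centroid and loss in the ranges allowed by $\mathcal U$ lie in a ball. On a larger ball, the first three derivatives of all $f_p$ are bounded.

An epoch from $X$ with step $\tau'/m$, where $\tau'\le\tau$, ends at $X-\tau'(\nabla F(X)+E(X,\tau'))$. Here $E$ is the average of the $m$ differences $\nabla f_p(X_t)-\nabla f_p(X)$ at the inner iterates $X_t$. For small $\tau$, the discrete Grönwall inequality gives
$$|X_t-X|\le C\tau|\nabla F(X)|,\qquad\partial_XX_t=I+O(\tau),\qquad|\partial_{\tau'}X_t|\le C|\nabla F(X)|.$$
Consequently
$$|E|\le C\tau|\nabla F(X)|,\qquad\|\partial_XE\|\le C\tau,\qquad|\partial_{\tau'}E|\le C|\nabla F(X)|.\tag{24}$$

Also $0\le\tau-\tau_s\le C\tau^2$. So $X^{s+1}=X^s-\tau g_s+O(\tau^2|g_s|)$, and each epoch lowers $F$ by at least $\tau|g_s|^2/2$. The iterates therefore remain in the ball.

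For an analytic $F$, a bounded sequence with $F(X^s)-F(X^{s+1})\ge c|g_s||X^{s+1}-X^s|$, which moves only when $F$ decreases, converges (Absil, Mahony and Andrews 2005). The limit is stationary because $\sum_s|g_s|^2<\infty$. We discard the null set of stationary initial points. Then $g_s\ne0$ for all $s$, since $|g_{s+1}|=(1+O(\tau))|g_s|$.

*Step 2: comparison of two runs.* Mark a second run with primes, and put $D_s=X^s-X'^s$. We show by induction that
$$|\tau_s-\tau_s'|\max(|g_s|,|g_s'|)\le C_2\tau^2|D_s|.\tag{25}$$
This is trivial for $s=0$. Assume it at $s$, and put $U_s=g_s+E(X^s,\tau_s)$. By (24), $|U_s-U_s'|\le C|D_s|$, with $C$ independent of $C_2$ once $\tau$ is small. Moreover,
$$D_{s+1}=D_s-\tau(g_s-g_s')+O(\tau^2|D_s|).\tag{26}$$
In particular, $\frac12|D_s|\le|D_{s+1}|\le2|D_s|$.

We have $\tau_{s+1}=1/(\epsilon+|u^\top\bar Hu|)$. Here $u=U_s/|U_s|$, and $\bar H$ is the average Hessian on the segment from $X^s$ to $X^{s+1}$. Therefore
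$$|\tau_{s+1}-\tau_{s+1}'|\le C\tau^2\Big(|D_s|+\frac{|U_s-U_s'|}{\max(|U_s|,|U_s'|)}\Big).$$
The gradients are bounded, and $|g_{s+1}|\le2|U_s|$ in each run. This gives (25) at $s+1$ for a large enough $C_2$. So (26) holds for all $s$, and each map $X^0\mapsto X^s$ has a Lipschitz inverse on its image.

*Step 3: saddles attract a null set.* By the Łojasiewicz inequality, $F$ is locally constant on its stationary set. The non-global stationary points in the closed ball thus form a compact set. By Theorem 1(2), there is $\lambda>0$ such that the Hessian $H$ at each of them has an eigenvalue at most $-\lambda$.

Fix such a point. Choose $b\in[\lambda/2,\lambda)$ at distance at least $\lambda/(8nd)$ from the spectrum of $-H$, and put $J=-H-bI$. Take a ball $\mathcal V$ around the point on which $\|\nabla^2F-H\|\le\tau$.

Suppose that two runs stay in $\mathcal V$ for all $s\ge S$. By (26), $D_{s+1}=(I-\tau H)D_s+O(\tau^2|D_s|)$. Hence
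$$D_{s+1}^\top JD_{s+1}\ge(1+2\tau b)D_s^\top JD_s+2\tau|JD_s|^2-C\tau^2|D_s|^2\ge(1+2\tau b)D_s^\top JD_s,$$
provided $\tau$ is small. The required bound on $\tau$ is the same for all these stationary points. Since $D_s$ is bounded, we must have $D_S^\top JD_S\le0$.

The matrix $J$ has a positive eigenvalue. So the points $X^S$ of all runs that stay in $\mathcal V$ from time $S$ lie on a Lipschitz graph over a hyperplane, which is a null set. By Step 2, their initial points also form a null set.

Cover the non-global stationary points by finitely many balls $\mathcal V$, and take the union over $S$. For every index sequence, almost every initial point therefore leads to a global minimizer. Fubini's theorem completes the proof. ∎
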